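# Gap-Dependent Duality Regret for Two-Player Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dou, Yang, Wang and Du showed that in two-player turn-based stochastic games (2-TBSG) with sub-optimality gap $\Delta$, self-play tracks the value of the game with logarithmic regret. Their regret does not measure whether the strategies played can be exploited. We study the duality regret, which does. Suppose that the equilibrium and best-response Q-functions are realizable and that the Bellman rank is low. We give an algorithm whose duality regret over $K$ episodes is of order $\log^2K\cdot\min\{1/\Delta,\sqrt K\}$, with polynomial dependence on the other parameters. It needs no Bellman completeness, no knowledge of $\Delta$ and no gap in any best-response problem, and it covers linear Markov games. We then show that the gap plays a different role when only the equilibrium Q-function is realizable. With $A$ actions, horizon $H$ and unique optimal moves, the optimal duality regret is then $\min\{K,\sqrt{\Gamma K}\}$ up to polynomial factors, where $\Gamma=(AH\Delta)^{\Theta(1/\Delta)}$.

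## 1 Introduction

In single-agent reinforcement learning, a positive sub-optimality gap improves the regret from $\sqrt K$ to $\log K$ in tabular and linear models [23, 15]. Dou et al. [10] carried this theory over to 2-TBSG. The quantity they bound is the **vanilla regret** $\sum_k|V^*-V^{\pi^k,\mu^k}|$.

The usual purpose of self-play is to produce strategies that no opponent can exploit. This is measured by the **duality regret**
$$\sum_k\big(V^{\dagger,\mu^k}-V^{\pi^k,\dagger}\big),$$
where $\dagger$ denotes a best response. Dou et al. ask how the two notions are related. Their Proposition 1 shows that a strategy pair is an equilibrium if its value is accurate at *every* state, which a regret bound does not provide. They also propose extending gap-dependent bounds to general function approximation. We address both questions, with total rewards normalized to $[0,1]$.

- For 2-TBSG of Bellman rank $d$ in which the equilibrium and best-response Q-functions lie in classes $\mathcal F$ and $\mathcal G$, we obtain duality regret
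$$\widetilde{\mathcal O}\Big(dH^6\big(dH+\log(|\mathcal F||\mathcal G|)\big)\min\{1/\Delta,\sqrt K\}\Big).$$
Ties between optimal moves are allowed, and every exploratory strategy of either player is charged. To our knowledge, this is the first polylogarithmic duality regret bound under function approximation.

- For linear 2-TBSG, this gives duality regret $\mathcal O(d^2\,\mathrm{poly}(H)\log^2(dHK)/\Delta)$.

- If only $Q^*$ is realizable, logarithmic duality regret is impossible, even when zero vanilla regret is trivial to achieve. With unique optimal moves, we prove upper and lower bounds of the form $\sqrt{\Gamma K}$ with $\Gamma=(AH\Delta)^{\Theta(1/\Delta)}$.

The main difficulty is that the gap of $Q^*$ does not pass to best responses. An opponent may give up $\Delta$ in order to provoke a mistake worth only slightly more. The strategies that search for such exploits must also be hard to exploit themselves.

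Our algorithm treats each possible exploit as a claim about the difference between two value functions. This difference is nonnegative and its Bellman equation contains no reward noise, so a small claim can be tested cheaply. One forward pass through the layers then finds an experiment in which every surviving hypothesis predicts an exploitability comparable to the evidence being collected. The results are statistical, and the algorithms are not computationally efficient.

## 2 Related Works

**Gap-Dependent Bounds.** Logarithmic regret is known for tabular and linear MDPs [23, 15, 25]. For general function classes, a gap alone is not enough even in contextual bandits [11]. In games, the closest work is [10]. Cui and Yang [8] give gap-dependent sample bounds for tabular 2-TBSG with a generative model. For matrix games, there are logarithmic self-play bounds when the equilibrium is unique and pure [17, 2], and polylogarithmic bounds relative to the value against arbitrary opponents [20, 26].

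**Games with Function Approximation.** Duality regret of order $\sqrt K$ is known for tabular, linear and linear mixture games [5, 24, 6, 21]. Jin, Liu and Yu [19] bound the exploitability of one player by $\widetilde{\mathcal O}(\sqrt K)$. They assume best-response realizability, Bellman completeness and low Bellman eluder dimension, and they do not charge the exploiting player. See also [16]. These works allow simultaneous moves. We take the best-response assumption from [19], drop completeness, and replace the eluder condition by a rank condition. Cui and Du [7] show that, offline, data from the equilibrium path does not identify an equilibrium.

**Borrowed Techniques.** Elimination by average Bellman errors comes from [18], and [9] obtains regret bounds by checking hypotheses layer by layer. Letting the two players follow different value estimates comes from [5, 24, 10], and the use of an exploiter from [19]. We also use trigger strategies [12], barycentric spanners [4] and the elliptical potential [1]. Section 6 uses trembles [22], in a way related to limited discrepancy search [14].

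## 3 Preliminaries and Notations

**Setting.** The state space is countable and is divided into layers $\mathcal S_1,\dots,\mathcal S_H$. Each state belongs to the max-player or the min-player and has finitely many actions. The initial state is drawn from a fixed unknown distribution. At layer $h$, the owner of $s_h$ picks $a_h$, and the environment draws a reward $r_h\ge0$ and a state $s_{h+1}$. The total reward from any state onward is at most $1$. All value functions vanish at $s_{H+1}$.

Strategies may depend on the history of the episode. A *joint policy* $p$ is any rule, possibly randomized, that chooses the moves of both players. We write $\mathbb E_p$ for expectation under $p$.

**Regret and Gap.** Let $V^*,Q^*$ be the equilibrium value functions. Let $V^{\pi,\dagger}=\inf_\mu V^{\pi,\mu}$ and $V^{\dagger,\mu}=\sup_\pi V^{\pi,\mu}$, with corresponding Q-functions when $\pi,\mu$ are Markov. In episode $k$, a central controller selects $(\pi^k,\mu^k)$ and observes one trajectory. Define
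$$\mathrm{Dual}(\pi,\mu)=\mathbb E\big[V^{\dagger,\mu}(s_1)-V^{\pi,\dagger}(s_1)\big],\qquad \mathrm{Regret}(K)=\sum_{k=1}^K\mathrm{Dual}(\pi^k,\mu^k).$$
Both $V^*$ and $V^{\pi,\mu}$ lie between $V^{\pi,\dagger}$ and $V^{\dagger,\mu}$, so this dominates the vanilla regret in expectation.

Put $\mathrm{gap}(s,a)=|V^*(s)-Q^*(s,a)|$. Let $\Delta$ be the infimum of its positive values, with $\Delta=1$ if there are none. This is $\mathrm{gap}^+_{\min}$ in [10].

**Evaluators.** Let $\mathcal F,\mathcal G$ be finite classes of $[0,1]$-valued functions of $(s,a)$. An action is *greedy* for a function if it maximizes it at a max state, or minimizes it at a min state. Ties are broken by a fixed rule.

An *evaluator* $v$ consists of a function $Q_v$ and a move $a_v(s)$ at each state, and we set $V_v(s)=Q_v(s,a_v(s))$. There are two kinds.

- A *Nash evaluator* is an element $u\in\mathcal F$. It has $Q_u=u$, and $a_u$ is greedy everywhere. We write $(\pi_u,\mu_u)$ for its strategy pair and put $\mathrm{gap}_u(s,a)=|V_u(s)-Q_u(s,a)|$.
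- A *response evaluator* is a triple $v=(f,g,\sigma)\in\mathcal F\times\mathcal G\times\{\pm1\}$, with *base* $f$ and $Q_v=g$. Its *frozen* states are the max states if $\sigma=+1$ and the min states if $\sigma=-1$. At frozen states $a_v=a_f$. At the other, *free*, states $a_v$ is greedy for $g$.

We write $[v,v']$ for the joint policy in which the max-player follows $a_v$ and the min-player follows $a_{v'}$. Along a trajectory, let
$$\ell_t(v)=Q_v(s_t,a_t)-r_t-V_v(s_{t+1}),\qquad L_h(v)=\sum_{t=h}^H\ell_t(v)\in[-H,H].$$

**Assumption 1 (Equilibrium realizability).** Some $f^\circ\in\mathcal F$ satisfies $\|f^\circ-Q^*\|_\infty\le 1/(2K)$.

**Assumption 2 (Best-response realizability).** For every $f\in\mathcal F$, both $Q^{\pi_f,\dagger}$ and $Q^{\dagger,\mu_f}$ are within $1/(2K)$ of $\mathcal G$ in the supremum norm.

**Assumption 3 (Bellman rank).** For each $h$, the matrix with entries $\mathbb E_p[\ell_h(v)]$, indexed by all joint policies $p$ and all evaluators $v$, has rank at most $d$, where $d\ge1$.

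Assumption 3 is the Q-type Bellman rank, taken over all joint policies.

## 4 Duality Regret Bound of 2-TBSG with Low Bellman Rank

### 4.1 Algorithm and Main Theorem

**Claims.** For $u\in\mathcal F$, let $\epsilon_u$ be the largest number in $(0,1]$ such that
$$\epsilon_u\,\mathrm{gap}_u(s,a)\le \mathrm{gap}_u(s,a)^2+1/K\quad\text{for all }(s,a).\tag{1}$$
Thus $\epsilon_u$ is a smoothed version of the minimal gap that $u$ predicts.

A *claim* is a pair $c=(u,v)$, where $u$ is a Nash evaluator and $v=(f,g,\sigma)$ is a response evaluator, such that
$$\xi_c(s,a):=\sigma(Q_u-Q_v)(s,a)+1/K\ge0\quad\text{for all }(s,a).$$
Then $\xi_c(s):=\sigma(V_u-V_v)(s)+1/K$ is also nonnegative. The claim asserts that the frozen strategy can be exploited by about $\xi_c(s)$ from state $s$. A *hypothesis* is an evaluator or a claim. The algorithm maintains a set of *live* hypotheses.

**Witnesses.** A witness $w$ has a *stake* $\psi_w(s)\in[0,16H^2]$ and one or two *continuations*. There are three kinds. In each, $u$ is a Nash evaluator.

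| Witness | Stake $\psi_w(s)$ | Continuations |
|---|---|---|
| *Dispute* $(u,v)$, with $v$ a Nash evaluator | $16H^2\,\mathrm{gap}_u(s,a_v(s))^2$ | first $[u,v]$, second $[v,u]$ |
| *Sacrifice* $(u,v)$, with $v$ a response evaluator | $\mathrm{gap}_u(s,a_v(s))^2$ if $s$ is free, otherwise $0$ | first $[v,v]$, second the same with the free player following $u$ |
| *Exploit* $c=(u,v)$, with $c$ a claim | $\epsilon_u\xi_c(s)$ | $[v,v]$ |

A witness is live if the hypotheses defining it are live. Given a layer $h$ and a joint policy $p$, the *tracks* of $(w,h,p)$ are the joint policies that follow $p$ before layer $h$ and a continuation of $w$ from layer $h$ onward.

**Test statistic.** One repetition of the test of $(w,h,p)$ plays one episode on each track. It produces a number $Z(x)$ for every hypothesis $x$.

- If there are two tracks and $x$ is an evaluator, $Z(x)$ is the value of $\sqrt{\psi_w(s_h)}\,L_h(x)$ in the first episode minus its value in the second.
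- If there is one track and $x=(u',v')$ is a claim with sign $\sigma'$, then $Z(x)=\epsilon_{u'}\sigma'\big(L_h(u')-L_h(v')\big)$.
- In all other cases $Z(x)=0$.

**Strategies played.** Fix an *incumbent* $f\in\mathcal F$ and a deterministic Markov joint policy $p$. The strategy pair $\mathrm{Play}(p,h)$ is defined as follows. At a layer $t<h$, each player plays $p(s_t)$ if all earlier moves of the episode agreed with $p$. In every other case the player plays $a_f(s_t)$. These are pure strategies with one bit of memory.

**Parameters.** For $\delta\in(0,1)$, set
$$J=1+\big\lceil 2dH\log_2(1+4dHK^3)\big\rceil,\qquad \iota=3J+\log\frac{|\mathcal F|^2|\mathcal G|}{\delta},$$
$$m=256H^2\iota,\qquad \kappa=10^4H^2,\qquad \beta=2\cdot10^4H^3\iota .$$

> **Algorithm 1.** Initially all hypotheses are live. Run phases $j=1,2,\dots$ until $K$ episodes have been played.
>
> 1. Choose any live Nash evaluator $f$ as the incumbent. Set $n\leftarrow\infty$ and $\mathcal P\leftarrow\{[f,f]\}$.
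> 2. *Search.* For $h=1,\dots,H$:
>    - For each $p\in\mathcal P$ in turn, run a batch of episodes of $\mathrm{Play}(p,h)$. Stop when the batch has $n$ episodes, or when some live witness $w$ has $\sum\psi_w(s_h)\ge m$ over the batch. If the latter occurs, make $(w,h,p)$ the *leader* and set $n$ to the length of the batch.
>    - Replace $\mathcal P$ by the set of tracks of the leader.
> 3. *Test.* Run $\kappa n$ repetitions of the test of the leader, using $\mathrm{Play}(p',H+1)$ for each track $p'$. Let $\widehat Y_j(x)$ be the sum of $Z(x)$ over the repetitions.
> 4. Remove every hypothesis $x$ with $\sum_{i\le j}\widehat Y_i(x)^2>\beta^2$. Then remove response evaluators whose base was removed, and claims containing a removed evaluator.
>
> If no Nash evaluator remains, play arbitrarily.

**Theorem 1 (Main Theorem 1: Polylogarithmic Duality Regret).** *Under Assumptions 1–3, with probability at least $1-\delta$, Algorithm 1 satisfies*
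$$\mathrm{Regret}(K)\le\mathcal O\Big(dH^6\Lambda\Big(dH\Lambda+\log\frac{|\mathcal F||\mathcal G|}{\delta}\Big)\min\Big\{\frac1\Delta,\sqrt K\Big\}\Big),\qquad\Lambda=\log(2dHK).$$
*The same bound holds for $\sum_k\mathrm{Dual}(\pi_{f_k},\mu_{f_k})$, where $f_k$ is the incumbent in episode $k$.*

By the second statement, the incumbent of a random episode is a pure Markov pair whose duality gap decays as $1/K$, up to logarithms. The dependence on $1/\Delta$ is necessary already for multi-armed bandits [3]. We prove the theorem in four steps and defer the proofs of Lemmas 2 and 4 to the appendix.

### 4.2 First Step: Splitting the Duality Gap along One Track

The trigger lets us bound the gain of every deviation using only states that self-play visits.

**Lemma 1.** *For $1\le h\le H+1$,*
$$\mathrm{Dual}(\mathrm{Play}(p,h))\le\sum_{t<h}\mathbb E_p\,\mathrm{gap}(s_t,a_t)+\sum_{t\le h}\mathbb E_p\big(V^{\dagger,\mu_f}-V^{\pi_f,\dagger}\big)(s_t).$$

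*Proof.* Let $\pi$ be the max-player's strategy in $\mathrm{Play}(p,h)$, and let $\mu$ be arbitrary. Let $T$ be the first layer at which the min-player departs from $p$, or $h$ if that comes first. From layer $T$ onward the max-player follows $\pi_f$. Hence the expected remaining reward is at least $V^{\pi_f,\dagger}(s_T)$.

Telescoping the Bellman equation for $Q^*$ up to $T$ gives
$$\mathbb E\big(V^*-V^{\pi,\mu}\big)(s_1)\le\mathbb E_{\pi,\mu}\Big[\sum_{t<T}\big(V^*(s_t)-Q^*(s_t,a_t)\big)+\big(V^*-V^{\pi_f,\dagger}\big)(s_T)\Big].$$
The summands at min states are nonpositive, and we drop them. All remaining terms are nonnegative. On $\{T\ge t\}$, every move before layer $t$ agrees with $p$, so the law of $s_t$ restricted to this event is dominated by its law under $p$. The right side is therefore at most
$$\sum_{t<h}\mathbb E_p\big[\mathrm{gap}(s_t,a_t)\mathbf 1\{s_t\text{ is a max state}\}\big]+\sum_{t\le h}\mathbb E_p\big(V^*-V^{\pi_f,\dagger}\big)(s_t).$$
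Adding the symmetric bound for the min-player completes the proof. ∎

### 4.3 Second Step: Concentration of the Stakes

Appendix A defines an event $\mathcal E_{\rm conc}$, concerning the first $J$ phases, that has probability at least $1-\delta$. On this event the leader has the largest stake along its own tracks, up to a factor of four.

**Lemma 2.** *On $\mathcal E_{\rm conc}$, the following hold in each of the first $J$ phases, for every live witness $w'$.*

1. *If a search batch of $\mathrm{Play}(p,h)$ has length $n'$, then $n'\,\mathbb E_p\psi_{w'}(s_t)\le2m$ for all $t\le h$.*
2. *If the search ends with leader $(w,h,p)$ and value $n$, then $n\,\mathbb E_p\psi_w(s_h)\ge m/2$. Moreover, $n\,\mathbb E_{p'}\psi_{w'}(s_t)\le2m$ for every track $p'$ of the leader and all $t\le H$.*

### 4.4 Third Step: Counting the Phases

Let $Y_j(x)=\kappa n\,\mathbb E Z(x)$ be the mean of $\widehat Y_j(x)$ given the history at the start of the test.

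**Lemma 3.** *On $\mathcal E_{\rm conc}$, every completed phase $j\le J$ has a hypothesis $x_j$, live at the start of the phase, with $|Y_j(x_j)|\ge8\beta$.*

*Proof.* Let the leader be $(w,h,p)$, where $w$ is built from $(u,v)$. Define $\mathrm{adv}_v(s,a)=Q_v(s,a)-V_v(s)$, and likewise $\mathrm{adv}_u$. Put $D_t=(\mathrm{adv}_u-\mathrm{adv}_v)(s_t,a_t)$. The rewards cancel, so on every trajectory
$$L_h(u)-L_h(v)=(V_u-V_v)(s_h)+\sum_{t\ge h}D_t.\tag{2}$$
When there are two tracks, they give $s_h$ the same law. The first term of (2) then contributes nothing to $Y_j(u)-Y_j(v)$. Note also that $8\beta=\kappa m/(16H)$.

*Dispute.* Every $D_t$ is nonnegative along $[u,v]$ and nonpositive along $[v,u]$. If $s_h$ is a min state, then $D_h=\mathrm{gap}_u(s_h,a_v(s_h))$ on the first track. If it is a max state, then $D_h=-\mathrm{gap}_u(s_h,a_v(s_h))$ on the second. By Lemma 2,
$$Y_j(u)-Y_j(v)\ge\frac{\kappa n}{4H}\,\mathbb E_p\psi_w(s_h)\ge\frac{\kappa m}{8H}=16\beta .$$
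One of $u$ and $v$ serves as $x_j$.

In the two remaining cases, let $f'$ be the base of $v$ and $\sigma$ its sign. Set $G=\sum_{t\ge h}\mathrm{gap}_u(s_t,a_{f'}(s_t))$. The dispute $(u,f')$ is live. On the track with continuation $[v,v]$, Lemma 2 and the Cauchy–Schwarz inequality therefore give
$$n\,\mathbb E\,\mathrm{gap}_u(s_t,a_{f'}(s_t))^2\le\frac m{8H^2},\qquad n\,\mathbb EG^2\le\frac m8.\tag{3}$$
On this track, for $t\ge h$, the quantity $\sigma D_t$ equals $\mathrm{gap}_u(s_t,a_t)$ at free states and $-\mathrm{gap}_u(s_t,a_{f'}(s_t))$ at frozen states.

*Sacrifice.* Put $\omega=\sqrt{\psi_w(s_h)}$. On the first track, $\sigma\sum_{t\ge h}D_t\ge\omega-G$. On the second track every $\sigma D_t$ is nonpositive. Indeed, at frozen states $\mathrm{adv}_v=0$ and $\sigma\,\mathrm{adv}_u\le0$, while at free states $\mathrm{adv}_u=0$ and $\sigma\,\mathrm{adv}_v\ge0$. Hence
$$\sigma\big(Y_j(u)-Y_j(v)\big)\ge\kappa n\,\mathbb E[\omega^2-\omega G]\ge\frac{\kappa n}2\,\mathbb E[\omega^2-G^2]\ge\frac{3\kappa m}{16}\ge16\beta .$$
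Again one of $u$ and $v$ serves.

*Exploit.* Let $c=(u,v)$. By (2), $Z(c)\ge\psi_w(s_h)-1/K-\epsilon_uG$. By (1), (3) and $n\le K$, we have $n\,\epsilon_u\mathbb EG\le m/8+H$. Therefore
$$Y_j(c)\ge\kappa\big(m/2-1-m/8-H\big)\ge\kappa m/4\ge8\beta .\qquad∎$$

For $f\in\mathcal F$, let $v_f^+$ and $v_f^-$ be response evaluators with base $f$ that approximate $Q^{\pi_f,\dagger}$ and $Q^{\dagger,\mu_f}$ as in Assumption 2. Since $Q^{\pi_f,\dagger}\le Q^*\le Q^{\dagger,\mu_f}$, the pairs $c_f^\pm=(f^\circ,v_f^\pm)$ are claims.

**Lemma 4.** *On $\mathcal E_{\rm conc}$, fewer than $J$ phases are completed. The evaluator $f^\circ$ is always live, and $v_f^\pm$ and $c_f^\pm$ are live as long as $f$ is.*

### 4.5 Final Step: Proof of Theorem 1

Work on $\mathcal E_{\rm conc}$ and put $\epsilon=\epsilon_{f^\circ}$. We first show that
$$\epsilon\ge\max\{\Delta,K^{-1/2}\}.\tag{4}$$
Since $|\mathrm{gap}_{f^\circ}-\mathrm{gap}|\le1/K$, each value $y\in[0,1]$ of $\mathrm{gap}_{f^\circ}$ satisfies $y\le1/K$ or $y\ge\Delta-1/K$. In both cases $y(\Delta-y)\le1/K$. Also $y(K^{-1/2}-y)\le1/K$ for every $y$. This proves (4).

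We now bound the two terms of Lemma 1 by stakes. By (1),
$$\mathrm{gap}(s,a)\le\big(\mathrm{gap}_{f^\circ}(s,a)^2+2/K\big)/\epsilon .$$
At each layer of each track, each player follows one live evaluator $v$. On that player's states, $\mathrm{gap}_{f^\circ}(s,a_v(s))^2$ is at most the stake of one live witness:

- the dispute $(f^\circ,v)$, if $v$ is a Nash evaluator;
- the sacrifice $(f^\circ,v)$, if the player is free in $v$;
- the dispute between $f^\circ$ and the base of $v$, if the player is frozen.

For the second term, Assumptions 1 and 2 give
$$\big(V^{\dagger,\mu_f}-V^{\pi_f,\dagger}\big)(s)\le\xi_{c_f^+}(s)+\xi_{c_f^-}(s)=\big(\psi_{c_f^+}(s)+\psi_{c_f^-}(s)\big)/\epsilon .$$
Both exploits are live by Lemma 4.

Each layer thus contributes at most four stakes. By Lemmas 1 and 2, a search batch of length $n'$ has regret at most $(8Hm+2Hn'/K)/\epsilon$. The same bound holds for each track of a test, with $\kappa m$ in place of $m$. These bounds also cover a batch or test that is cut short at episode $K$.

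At most $J$ phases are started. Each has at most $2H$ search batches and two test tracks. Hence
$$\mathrm{Regret}(K)\le\frac{8Hm\,J(2H+2\kappa)+2H}{\epsilon}=\mathcal O\Big(\frac{JH^5\iota}{\epsilon}\Big).$$
Together with (4), this is the stated bound. The $t=1$ term of the second sum in Lemma 1 equals $\mathrm{Dual}(\pi_f,\mu_f)$, so the statement about incumbents follows as well. ∎

## 5 Duality Regret Bound of Linear 2-TBSG

Consider the linear model of [10], with $2H$ steps and per-step rewards in $[0,1]$. The mean rewards and transition probabilities are linear in a known feature map $\phi(s,a)\in\mathbb R^d$. Initial states are drawn from a fixed distribution.

**Theorem 2 (Main Theorem 2: Duality Regret for Linear 2-TBSG).** *In this model, Algorithm 1 with suitable classes $\mathcal F=\mathcal G$ satisfies*
$$\mathbb E[\mathrm{Regret}(K)]\le\mathcal O\Big(\frac{d^2H^9\log^2(2dHK)}{\mathrm{gap}^+_{\min}}\Big).$$

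*Proof.* Divide all rewards by $2H$. At each layer, the functions $\langle\phi,\theta\rangle$ with values in $[0,1]$ lie in the unit ball of a space of dimension at most $d$ under the supremum norm. They therefore contain a $1/(2K)$-net of size at most $(1+4K)^d$. Let $\mathcal F=\mathcal G$ be the product of these nets, so that $\log|\mathcal F|=\mathcal O(dH\log(2K))$.

For every bounded $V$, the function $\mathbb E[r+V(s')\mid s,a]$ is linear in $\phi(s,a)$. So $Q^*$ and all best-response Q-functions are linear, which gives Assumptions 1 and 2. For the same reason, $\mathbb E_p\ell_h(v)=\langle\mathbb E_p\phi(s_h,a_h),\theta_{h,v}\rangle$ for some vector $\theta_{h,v}$, which gives Assumption 3.

Apply Theorem 1 with $\delta=1/K$ and $\Delta=\mathrm{gap}^+_{\min}/(2H)$, and multiply the result by $2H$. ∎

## 6 Duality Regret Bound without Best-Response Realizability

We now assume only that $Q^*\in\mathcal F$ and that Assumption 3 holds for the Nash evaluators. Each state has at most $A$ actions, where $A\ge2$. We say that the game has *strict gap* $\Delta$ if every state has a unique optimal action and all other actions have gap at least $\Delta$. For $\Delta\in[1/H,1]$, put
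$$\Gamma=(eAH\Delta)^{1/\Delta}.$$

**Theorem 3 (Main Theorem 3: The Gap Moves to the Exponent).**

*(a) Suppose the game has a known strict gap $\Delta\in[1/H,1]$. There is an algorithm that, with probability at least $1-\delta$, satisfies*
$$\mathrm{Regret}(K)\le\widetilde{\mathcal O}\Big(\frac{H^2}\Delta\sqrt{d\,\big(dH+\log(|\mathcal F|/\delta)\big)\,\Gamma K}\Big).$$

*(b) Let $1/H\le\Delta\le1/4$. For every $K$ and every algorithm, there is a game with strict gap $\Delta$, $|\mathcal F|=2$ and $d=1$ on which*
$$\mathbb E[\mathrm{Regret}(K)]\ge\frac1{48}\min\Big\{K,\sqrt{(AH\Delta)^{\lfloor1/(4\Delta)\rfloor}K}\Big\}.$$
*In these games $\mathcal F$ is closed under the Nash Bellman operator, and one fixed strategy pair has zero vanilla regret in all of them.*

So for a constant strict gap, the equilibrium Q-function alone suffices to learn an unexploitable pair from polynomially many episodes. The degree of the polynomial must grow like $1/\Delta$. We prove (a) here and (b) in Appendix C.

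### 6.1 First Step: From Mistakes under Trembles to the Duality Gap

Let $p=(\pi,\mu)$ be a pure Markov pair. Call a state *wrong* if $p$ plays a suboptimal action there. Let $\tilde p$ be the joint policy that, at each step, plays a uniformly random action with probability $q=1/(1+H\Delta)$ and follows $p$ otherwise.

The next lemma is a quantitative counterpart of Proposition 1 in [10]. It replaces accuracy at every state by accuracy under one distribution that can be sampled.

**Lemma 5.** *If the game has strict gap $\Delta\in[1/H,1]$, then*
$$\mathrm{Dual}(\pi,\mu)\le2\Gamma\cdot\mathbb P_{\tilde p}(\text{a wrong state is visited}).$$

*Proof.* Let $\xi=V^*-V^{\pi,\dagger}\in[0,1]$. Let $P(s)$ be the probability that $\tilde p$, started at $s$, visits a wrong state. Define
$$F(y)=y\,(AH\Delta)^{(y-1)/\Delta},\qquad y\ge0 .$$
This function is convex and increasing. It satisfies $F(1)=1$ and $F(y+\Delta)\ge AH\Delta\cdot F(y)$. We show by backward induction that
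$$P(s)\ge(1-q)^{H+1-h}F(\xi(s))\qquad\text{for }s\in\mathcal S_h .$$
This is clear at terminal states and at wrong states.

At any other state $s$, let $a=\pi(s)$ if $s$ is a max state, and let $a$ be a best-response move against $\pi$ if $s$ is a min state. In both cases
$$\mathbb E[\xi(s')\mid s,a]=\xi(s)+\mathrm{gap}(s,a).$$
By the induction hypothesis and Jensen's inequality,
$$P(s)\ge\tilde p(a\mid s)\,(1-q)^{H-h}\,F\big(\xi(s)+\mathrm{gap}(s,a)\big).$$
If $a=p(s)$, then $\tilde p(a\mid s)\ge1-q$. Otherwise $\mathrm{gap}(s,a)\ge\Delta$ and $\tilde p(a\mid s)\ge q/A$, and we use $(q/A)\cdot AH\Delta=1-q$. This completes the induction.

Finally, $F(y)\ge y(AH\Delta)^{-1/\Delta}$ and $(1-q)^{-H}\le e^{1/\Delta}$. Hence $\xi(s_1)\le\Gamma P(s_1)$. The same argument applies to $V^{\dagger,\mu}-V^*$. ∎

### 6.2 Second Step: Explore, Then Commit

Run Algorithm 1 with only Nash evaluators and disputes, and with $|\mathcal G|=1$ in the parameters. Replace the search step as follows.

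Play the trembling version $\tilde p$ of $[f,f]$ for at most $n_0$ episodes. Stop as soon as some live dispute $w$ and some layer $h$ have $\sum\psi_w(s_h)\ge m$. If this happens after $n$ episodes, test the leader $(w,h,\tilde p)$ by following its tracks directly. If it does not happen, commit to $(\pi_f,\mu_f)$ for all remaining episodes.

For disputes, the proofs of Lemmas 3 and 4 use the search only through the bounds $m/2\le n\,\mathbb E\psi_w(s_h)\le2m$. These follow from (5) in Appendix A, applied to each layer. So with probability at least $1-\delta$, $Q^*$ stays live and at most $J(1+2\kappa)n_0$ episodes precede the commitment.

At the commitment, the dispute $w=(Q^*,f)$ satisfies $n_0\mathbb E_{\tilde p}\psi_w(s_h)\le2m$ for every $h$. Its stake is at least $16H^2\Delta^2$ at wrong states. Thus a wrong state is visited with probability at most $32H\iota/(\Delta^2n_0)$. By Lemma 5,
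$$\mathrm{Regret}(K)\le J(1+2\kappa)n_0+\frac{64\,\Gamma KH\iota}{\Delta^2n_0}.$$
Choosing $n_0=\lceil\sqrt{\Gamma K\iota/(JH\Delta^2)}\rceil$ gives $\mathcal O(\sqrt{JH^3\iota\,\Gamma K}/\Delta)$. This proves Theorem 3(a). ∎

## 7 Conclusion

Under low Bellman rank, a gap in the equilibrium Q-function yields polylogarithmic duality regret once best responses are realizable. Without that assumption the optimal rate is $\sqrt K$, and the gap instead limits how far from equilibrium play one must search.

Theorem 1 uses a fixed initial distribution and strategies with one bit of memory. We have not removed these restrictions, and we have not optimized the powers of $H$ and $\log K$.

## Appendix A: Proof of Lemma 2

We use a standard form of Freedman's inequality [13]. Let $(X_i)$ be adapted, let $\lambda>0$, and suppose $|\lambda X_i|\le1$. Then with probability at least $1-e^{-\iota}$,
$$\sum_{i\le n}(X_i-\mathbb E_{i-1}X_i)\le\lambda\sum_{i\le n}\mathbb E_{i-1}X_i^2+\frac\iota\lambda\qquad\text{for all }n.$$
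This follows from $e^y\le1+y+y^2$ for $|y|\le1$ and Ville's inequality.

Let $\mathcal E_{\rm conc}$ be the event that the inequality holds for all of the following sequences.

- **(i)** The values $\pm\psi_w(s_h)$ over one search batch, with $\lambda=1/(64H^2)$. We include both signs, every witness $w$, and each of the at most $2HJ$ search batches of the first $J$ phases.
- **(ii)** The values $\alpha_jZ(x)$ over all test repetitions of phases $j\le J$, with $\lambda=1/(3200H^3)$. We include every hypothesis $x$ and every $\alpha$ in a fixed $1/2$-net of the unit sphere of $\mathbb R^J$ of size at most $5^J$.

There are at most $6|\mathcal F|^2|\mathcal G|$ witnesses, and the same bound holds for the number of hypotheses. Since $J\ge2H$, the number of sequences is at most
$$6|\mathcal F|^2|\mathcal G|(4HJ+5^J)\le e^{3J}|\mathcal F|^2|\mathcal G| .$$
Hence $\mathbb P(\mathcal E_{\rm conc})\ge1-\delta$.

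Since $\psi_w^2\le16H^2\psi_w$, item (i) shows that every batch of length $n'$ satisfies
$$\Big|\sum\psi_w(s_h)-n'\mathbb E_p\psi_w(s_h)\Big|\le\frac14n'\mathbb E_p\psi_w(s_h)+\frac m4.\tag{5}$$
For a live witness, the stopping rule keeps the sum at most $m+16H^2\le 17m/16$. So $n'\mathbb E_p\psi_w(s_h)\le2m$. If the sum reaches $m$, then (5) gives $n'\mathbb E_p\psi_w(s_h)\ge m/2$.

This proves part 1 for $t=h$. It also proves the lower bound in part 2, because the final value of $n$ is the length of the batch that selected the final leader.

For the remaining cases, observe that batch lengths never increase within a phase. Also, every policy in $\mathcal P$ after layer $h$ agrees, before layer $h$, with a policy that was searched at layer $h$. The two policies give the same law to $s_1,\dots,s_h$. Induction on $h$ now gives part 1 for $t<h$ and the upper bound in part 2. ∎

## Appendix B: Proof of Lemma 4

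Work on $\mathcal E_{\rm conc}$. In a completed test $\kappa n\le K$, and in every test $|Z(x)|\le8H^2$.

**Variance.** We first show that every hypothesis $x$ that is live in a completed phase $j\le J$ satisfies
$$\kappa n\,\mathbb EZ(x)^2\le2H|Y_j(x)|+8H^2\kappa m.\tag{6}$$
With two tracks, $\mathbb EZ(x)^2\le4H^2\,\mathbb E\psi_w(s_h)$, and Lemma 2 gives (6).

With one track, only claims $x=(u,v)$ matter. For these,
$$Z(x)=\epsilon_u\sum_{t\ge h}\big(\xi_x(s_t,a_t)-\xi_x(s_{t+1})\big),$$
where all values of $\xi_x$ are nonnegative and $\xi_x(s_{H+1})=1/K$. Hence
$$|Z(x)|\le Z(x)+2\sum_{t=h+1}^H\psi_x(s_t)+2/K .$$
By Lemma 2, $\kappa n\,\mathbb E|Z(x)|\le|Y_j(x)|+4H\kappa m$. Since $|Z(x)|\le2H$ in this case, (6) follows.

**Estimation error.** Let $x$ be live in a completed phase $j\le J$, and hence in all earlier phases. Write $Y=(Y_i(x))_{i\le j}$ and $\widehat Y=(\widehat Y_i(x))_{i\le j}$. The Euclidean norm of a vector is at most twice its largest inner product with the net. So item (ii) and (6) give, with $\lambda=1/(3200H^3)$,
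$$\|\widehat Y-Y\|\le2\lambda\big(2H\|Y\|+8H^2\kappa m\big)+\frac{2\iota}\lambda\le\frac12\|Y\|+0.96\,\beta.\tag{7}$$

**Accurate hypotheses survive.** Each evaluator $v\in\{f^\circ,v_f^+,v_f^-\}$ satisfies $|\mathbb E[\ell_t(v)\mid s_t,a_t]|\le1/K$. So if $x$ is one of $f^\circ,v_f^\pm,c_f^\pm$, then $|Y_i(x)|\le8H^2$ for each $i$. This gives $\|Y\|\le8H^2\sqrt J\le\beta/100$, and (7) gives $\|\widehat Y\|\le\beta$. Thus $x$ never fails its own test, which proves the liveness statements through phase $J$.

**Survivors have small errors.** If $x$ survives phase $j$, then $\|\widehat Y\|\le\beta$, and (7) gives
$$\sum_{i\le j}Y_i(x)^2\le16\beta^2.\tag{8}$$

**Rank.** Let $\mathcal U$ be the span of the functions $v\mapsto\mathbb E_p\ell_t(v)$, over all $p$ and $t$. By Assumption 3, $\dim\mathcal U\le dH$.

Consider a test with two tracks $p^1,p^2$. Let $p'$ follow their common part up to layer $h$. From there it continues with $p^1$ with probability $\sqrt{\psi_w(s_h)}/(4H)$, and with $p^2$ otherwise. For every evaluator $v$,
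$$Y_j(v)=4H\kappa n\big(\mathbb E_{p'}L_h(v)-\mathbb E_{p^2}L_h(v)\big).$$
So $Y_j$ is an element of $\mathcal U$, extended by zero to the claims.

For a test with one track, $Y_j$ vanishes on evaluators. On claims it is the image of some $U\in\mathcal U$ under the fixed linear map
$$U\longmapsto\big((u,v)\mapsto\epsilon_u\sigma\,(U(u)-U(v))\big),$$
where $\sigma$ is the sign of $v$. All the functions $Y_j$ therefore lie in one space of dimension at most $2dH$.

**Counting.** Suppose that $J$ phases are completed, so that $J\le K$. Let $M_{jl}=Y_j(x_l)$, where $x_l$ is given by Lemma 3. This $J\times J$ matrix has rank $D\le2dH$. By Lemma 3 and (8),
$$|M_{ll}|\ge8\beta,\qquad\sum_{j<l}M_{jl}^2\le16\beta^2,\qquad|M_{jl}|\le8H^2K\le8\beta K .$$

Choose a $D\times D$ submatrix of largest absolute determinant. By Cramer's rule, every row of $M$ is a combination of the $D$ chosen rows with coefficients in $[-1,1]$. Hence $M_{jl}=\langle y_j,z_l\rangle$ with $y_j\in[-1,1]^D$ and $z_l\in[-8\beta K,8\beta K]^D$.

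Put $\Sigma_l=\frac1{2DK^2}I+\sum_{j<l}y_jy_j^\top$. Then
$$z_l^\top\Sigma_lz_l\le32\beta^2+16\beta^2\le M_{ll}^2 .$$
By the Cauchy–Schwarz inequality, $y_l^\top\Sigma_l^{-1}y_l\ge1$. So $\det\Sigma_{l+1}\ge2\det\Sigma_l$ for every $l$. Bounding the last determinant through its trace gives
$$2^J\le(1+2DK^2J)^D\le(1+4dHK^3)^{2dH}.$$
This contradicts the definition of $J$. ∎

## Appendix C: Proof of Theorem 3(b)

**The games.** Let $b=\lfloor1/(4\Delta)\rfloor$. Then $1\le b\le H/4$ and $1/8\le b\Delta\le1/4$. Put
$$N=\binom{H-1}b(A-1)^b,\qquad C=\big\lceil\sqrt{K/N}\,\big\rceil .$$
We have $N\ge2$ and $N\ge\big((H-1)(A-1)/b\big)^b\ge(AH\Delta)^b$.

The initial state is the root of one of $C$ identical trees, chosen uniformly. The min-player moves at layers $1,\dots,H-1$, and the state records the tree and the moves so far. One action is the default, and the other $A-1$ are *concessions*. After $b$ concessions, only the default is available.

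All reward is paid at layer $H$. An ordinary state of that layer, reached after $i$ concessions, has one action and pays $1-(b-i)\Delta$.

A *route* is a tree together with a move sequence containing exactly $b$ concessions. There are $CN$ routes. One hidden route leads to a special max state $s^\circ$ instead of its ordinary state. This state has two actions. A hidden bit determines which of them pays $1$, and the other pays $0$.

Every route has value $1$, so $Q^*$ depends only on the bit. Let $\mathcal F$ consist of the two possibilities. They have the same state values, so the Nash Bellman operator maps both to $Q^*$. Only one of them has nonzero Bellman errors, so the rank is one. The game has strict gap $\Delta$ and value $1-b\Delta\ge3/4$. Never conceding has zero vanilla regret.

**The two costs.** Draw the hidden route and the bit uniformly and independently. Call an episode a *probe* if it follows a route.

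First, $\mathbb E(V^{\dagger,\mu^k}-V^*)(s_1)$ equals $\Delta$ times the expected number of concessions in episode $k$. It is therefore at least $1/8$ times the probability that episode $k$ is a probe.

Second, let $y_k$ be the probability that $\pi^k$ picks the paying action at the end of the hidden route. The min-player can take this route whenever its tree is drawn. Hence
$$\mathbb E(V^*-V^{\pi^k,\dagger})(s_1)\ge\max\{0,\,(3/4-y_k)/C\}.$$
Conditional on $s^\circ$ not having been visited before episode $k$, the bit is independent of the hidden route and of $\pi^k$. So $y_k$ has conditional mean $1/2$, and the conditional expected cost is at least $1/(4C)$.

**Coupling.** Couple the algorithm with its run on the game that has no hidden route. The two runs agree until the hidden route is probed. Let $M=\lfloor CN/2\rfloor$, and let $\rho$ be the probability that the run without a hidden route makes at least $M$ probes.

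Given that run, its first $M$ probes (or all of them, if there are fewer) miss the hidden route with probability at least $1/2$. So the true run makes at least $M$ probes with probability at least $\rho/2$. It never visits $s^\circ$ with probability at least $(1-\rho)/2$. Therefore
$$\mathbb E[\mathrm{Regret}(K)]\ge\frac{\rho M}{16}+\frac{(1-\rho)K}{8C}\ge\frac1{48}\min\{K,\sqrt{NK}\},$$
where we used $M\ge CN/3$ and $K/C\ge\frac12\min\{K,\sqrt{NK}\}$. Some fixed route and bit attain this bound. ∎

**Remark.** Uniqueness of optimal moves cannot be dropped from Theorem 3(a). For $H\ge3$, let the first move offer a single concession worth $1/4$, and let all later moves of the min-player cost nothing. The gap is then $1/4$, and the same proof applies with $N=A^{H-2}$.
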